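# Identification Exponents of Adaptive Policy Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust regret of a policy portfolio certifies the loss of its best member in every environment. A deployed system has to choose a member from trial episodes. We ask how many episodes it needs, in expectation, to bring its own worst-case regret within $\varepsilon$ of the certificate. Finding a near-best member can take order $\varepsilon^{-2}$ episodes. In contrast, $O(\log^2(1/\varepsilon))$ episodes suffice for almost every portfolio in every robust Markov decision process. For an arbitrary portfolio, the optimal number is $\varepsilon^{-\alpha}$ up to a factor $O(\log^2(1/\varepsilon))$, where $\alpha\in[0,2]$ is rational and computable. Every such exponent occurs for deterministic portfolios in acyclic $(s,a)$-rectangular models. The proofs rest on an equivalence between sequential selection and the smooth selection problem of Whitney extension theory.

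## 1 Introduction

A robust Markov decision process (RMDP) describes a system whose transition probabilities are known only to lie in a given set. Engelen, Junges, Pérez, and Suilen (2026) propose to control such a system with an *adaptive policy portfolio*. A few policies are prepared offline, and a runtime selector chooses among them. The portfolio is certified by its robust regret, which is the worst-case loss of its best member.

This certificate assumes that the best member is known. Engelen et al. measure the cost of finding it experimentally, using best-arm identification. But the certificate is one worst-case number, and a selector might attain that number without finding the best member. We therefore ask: *how many episodes does it take to meet the certificate?*

Their actuator example shows that the two tasks differ. Calibration $c$ succeeds with probability $1-(p-c)^2$, where $p\in[0,1]$ is unknown. The portfolio $\{0,1\}$ has robust regret $1/4$, attained at the tie $p=1/2$. Coming within $\varepsilon$ of the better member at every $p$ takes order $\varepsilon^{-2}$ trials. Now try each member once and keep the one that did better, tossing a coin on a draw. Calibration $1$ is kept with probability exactly $p$, so the expected regret is at most
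$$(1-p)p^2+p(1-p)^2=p(1-p)\le 1/4 .$$
Two trials meet the certificate exactly.

We determine the cost of meeting the certificate for every RMDP and every portfolio, up to logarithmic factors in $\varepsilon$. Table 1 summarizes the results. Constants may depend on the RMDP and the portfolio.

| Portfolio | Episodes to come within $\varepsilon$ of the certificate | Theorem |
|---|---|---|
| Arbitrary | $\widetilde\Theta(\varepsilon^{-\alpha})$ for a computable rational $\alpha\in[0,2]$ | 2 |
| Almost every | $O(\log^2(1/\varepsilon))$ | 3 |
| Estimable dynamics, one policy optimal near each worst case | $O(1/\varepsilon)$, and this is tight | 4 |
| Deterministic, in acyclic rectangular RMDPs | every rational $\alpha\in[0,2]$ occurs | 5 |

*Table 1: The cost of online selection.*

**Contributions.**

1. We show that the optimal expected number of episodes equals, up to logarithms, the least curvature of a map from observation laws to admissible lotteries over the members (Theorem 1). A power law follows (Theorem 2).
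2. We prove that the exponent is zero outside a lower-dimensional set of portfolios, and we give a condition under which it is at most one (Theorems 3 and 4).
3. We determine all possible exponents and show that telling the two extremes apart is $\exists\mathbb R$-hard (Theorems 5 and 6).

Section 3 states the results and sketches the arguments. The appendices contain the full proofs.

### Related Work

Engelen et al. (2026) and Lutz et al. (2026) optimize the regret of the best member of a small policy set. Selecting an $\varepsilon$-best bandit arm requires order $\varepsilon^{-2}$ samples in the worst case (Mannor and Tsitsiklis 2004).

The closest precedent for the actuator phenomenon is treatment choice under partial identification (Stoye 2012; Yata 2021; Montiel Olea, Qiu, and Stoye 2023). There, a randomized rule can have the same minimax regret as if there were no sampling error. Those results concern two actions and linear Gaussian models over convex, symmetric parameter sets. We allow any number of members and nonlinear values, and we also classify the instances in which sampling error remains costly.

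Our selectors are Bernoulli factories (Keane and O'Brien 1994), which Dughmi et al. (2017) used to choose among alternatives from samples. The doubling scheme of Lemma 11 is due to Nacu and Peres (2005) and, in martingale form, to Łatuszyński et al. (2011). We adapt it to vanishing probabilities and prove a converse. Rationality of the exponent uses the finiteness principle of Fefferman, Israel, and Luli (2016). Theorem 3 draws on generic regularity in semialgebraic optimization (Drusvyatskiy, Ioffe, and Lewis 2016) and on augmented Lagrangians (Rockafellar 1974).

## 2 Problem Statement

An RMDP is a tuple $M=(S,A,\mathcal U,R,s_\iota,\gamma)$. It has finite state and action sets, a nonempty polytope $\mathcal U$ of transition functions, rewards $R$, an initial state $s_\iota$, and a discount $\gamma\in(0,1)$. Elements $u\in\mathcal U$ are *realizations*. The RMDP is *$(s,a)$-rectangular* if $\mathcal U$ is a product over state-action pairs. It is *acyclic* if its only cycles are loops at absorbing states.

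**Portfolios and regret.** A portfolio is a tuple $\Pi=(\pi_1,\dots,\pi_k)$ of memoryless randomized policies. Write $v_i(u)$ for the discounted value of $\pi_i$ at $s_\iota$, and $v_*(u)$ for the optimal value. Put $r_i=v_*-v_i$ and
$$\rho=\operatorname{Rreg}(\Pi)=\max_{u\in\mathcal U}\min_i r_i(u).$$
These functions are bounded, continuous, and semialgebraic, also as functions of the policies. A realization is *tight* if it attains the maximum. A *lottery* is a point of the probability simplex $\Delta\subset\mathbb R^k$.

**Selectors.** Fix $H\ge|S|$. An *episode* is a trajectory of $H$ transitions from $s_\iota$ under one member. A *selector* knows $M$ and $\Pi$, but not the fixed realization $u$. It requests independent episodes of members of its choice, stops after $\tau$ episodes, and outputs a member $I$. It may adapt and randomize. At a tight realization, its expected regret is necessarily at least $\rho$.

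**Definition 1 (Identification cost).** For $\varepsilon\in(0,1/2)$, let
$$N(\varepsilon)=1+\inf\Bigl\{\sup_u\mathbb E_u\tau\ :\ \sup_u\mathbb E_u\,r_I(u)\le\rho+\varepsilon\Bigr\},$$
where the infimum is over selectors.

The added one avoids case distinctions when no episodes are needed. Like the value of a randomized policy, the guarantee is an expectation.

**Estimable quantities.** A map $z:\mathcal U\to\mathbb R^m$ is *estimable* if some procedure outputs a vector from a fixed finite set, with mean $z(u)$, using an expected number of episodes that is bounded uniformly in $u$. Member values are always estimable (Lemma 8).

## 3 Sample Complexity

### 3.1 Selection and Smoothness

A *round* consists of one episode of each member. Its outcome lies in a finite set $\Omega$ and has a law $p(u)$ that is polynomial in $u$. We work in square-root coordinates, with squares and roots of vectors taken coordinatewise. For $x\in\mathbb R^\Omega$, the *admissible* lotteries are
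$$K_\varepsilon(x)=\{\lambda\in\Delta:\ \lambda\cdot r(u)\le\rho+\varepsilon\text{ for all }u\in\mathcal U\text{ with }p(u)=x^2\}.$$
This set is closed and convex. It equals $\Delta$ when no such $u$ exists.

**Definition 2 (Curvature).** A map $F:\mathbb R^d\to\Delta$ is *$L$-smooth* if each coordinate has an $L$-Lipschitz gradient. Let $W(\varepsilon)$ be the infimum of the $L\ge1$ for which some $L$-smooth $F$ on $\mathbb R^\Omega$ satisfies $F(x)\in K_\varepsilon(x)$ everywhere.

**Theorem 1 (Characterization).** *There is a constant $C$ such that, for all small $\varepsilon$,*
$$W(\varepsilon)\le C\,N(\varepsilon)\qquad\text{and}\qquad N(2\varepsilon)\le C\,W(\varepsilon)\log^2(1/\varepsilon).$$

*Proof sketch.* If a selector uses $n$ episodes in expectation, its output law has first-order Taylor remainders of size $O(n|x-x'|^2)$. Whitney's theorem then extends that law to a smooth map. Conversely, a smooth lottery can be sampled by repeatedly doubling the data while halving the probability of continuing. See Appendix B. ∎

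The argument applies to any decision problem with finitely many actions, bounded losses, and a compact family of laws on a finite set. Transition probabilities may vanish, and episodes need not identify the realization.

**Theorem 2 (Power law).** *For every RMDP and portfolio, there are a rational $\alpha\in[0,2]$ and constants $c,C>0$ such that, for all small $\varepsilon$,*
$$c\,\varepsilon^{-\alpha}\le N(\varepsilon)\le C\,\varepsilon^{-\alpha}\log^2(1/\varepsilon).$$
*The number $\alpha$ does not depend on $H$, and it is computable from rational inputs.*

*Proof sketch.* Up to a constant factor, a smooth selection exists if one exists on every set of boundedly many points. Hence $W$ is comparable to a semialgebraic function of $\varepsilon$. See Appendix C. ∎

We call $\alpha$ the *identification exponent* of the portfolio.

### 3.2 Fast Selection

**Theorem 3 (Almost every portfolio).** *Fix an RMDP and $k$. Every $k$-member portfolio outside a semialgebraic set of lower dimension satisfies $N(\varepsilon)=O(\log^2(1/\varepsilon))$.*

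*Proof sketch.* Robust regret is twice differentiable at almost every portfolio. Near a tight realization, this yields a lottery whose regret exceeds $\rho$ by at most a constant times the variance of the member values under that lottery. Tilting the lottery toward the better members gains a multiple of the same variance. See Appendix D. ∎

Thus an arbitrarily small perturbation of any portfolio, including an optimal one, has exponent zero. Such a portfolio can be deployed for $T$ episodes with expected total regret $T\rho+O(\log^2T)$, where each episode is charged the regret of the member it runs. It suffices to select with $\varepsilon=1/T$ and then commit.

Deterministic portfolios may lie in the exceptional set. The next bound covers them as well.

**Theorem 4 (Smooth optimal value).** *Suppose that $u$ itself is estimable, and that every tight realization has a neighborhood in $\mathcal U$ on which one memoryless deterministic policy is optimal. Then $N(\varepsilon)=O(1/\varepsilon)$. Some such instances have $\alpha=1$.*

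The first hypothesis holds if all realizations have the same transition graph and every uncertain choice is used by some member. See Appendix D for the proof.

### 3.3 Lower Bounds

Theorem 2 places the only restriction on the exponent.

**Theorem 5 (All exponents).** *Every rational $\alpha\in[0,2]$ is the identification exponent of a deterministic portfolio in an acyclic $(s,a)$-rectangular RMDP.*

*Proof sketch.* A parameter $y$ controls how strongly the selector must favor the better of two nearly tied members. The required bias is of order $y^a$, while the certificate has slack $y^b$. Balancing the two gives $\alpha=2-4a/b$. Additional members make it useless for nature to set rectangular copies of $y$ differently. See Appendix E. ∎

**Theorem 6 (Hardness).** *Under general rational polytopic uncertainty, deciding whether $\alpha=0$ is $\exists\mathbb R$-hard. This holds for two deterministic members, under the promise that $\alpha\in\{0,2\}$.*

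The proof is also in Appendix E.

## 4 Conclusion

The cost of meeting a portfolio's certificate is governed by one rational exponent. It is zero for almost every portfolio, even when the worst case lies at a tie between members, and it can take any rational value up to the best-arm exponent two. Our constants depend on the instance, and we do not claim that the selectors can be constructed efficiently. The exact logarithmic factors and the exact complexity of computing the exponent remain open.

## A Conventions and Primitives

Constants $c,C>0$ may change from line to line. They never depend on $u$, $\varepsilon$, $L$, or the selector. We write $|\cdot|$ for the Euclidean norm and $t_+=\max\{t,0\}$. A policy is *fully mixed* if it gives every action positive probability at every state.

### A.1 Estimation

**Lemma 7 (Simulation).** *Let $T$ be an independent random length with $\Pr[T>t]\le C\beta^t$ for some $\beta<1$. A member's trajectory of $T$ transitions can be simulated exactly with an expected number of episodes that is bounded uniformly in $u$.*

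*Proof.* Let $q_s$ be the probability that an episode of the member visits $s$ before time $|S|$. To simulate a transition from $s$, request episodes until one does so, and copy the action and successor that follow its first visit. The expected total cost is at most $C\sum_s q_s^{-1}\sum_t\beta^t\Pr[s_t=s]$, summed over reachable states.

Weight each walk by its probability times $\beta^{\text{length}}$. A walk to $s$ is a simple path with one closed walk inserted at each of its states. The closed walks at a state have total weight at most $(1-\beta)^{-1}$. The simple paths to $s$ are disjoint events of total probability at most $q_s$. Hence the inner sum is at most $(1-\beta)^{-|S|}q_s$. ∎

In particular, changing $H$ changes $N$ by at most a constant factor.

**Lemma 8 (Estimable values).** *Each $v_i$ is estimable, and $N(\varepsilon)=O(\varepsilon^{-2})$. If $\pi_i$ is fully mixed, the derivative of $v_i$ along any fixed direction $w$ of policy space is estimable.*

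*Proof.* Let $T,T'$ be independent, each equal to $t\ge0$ with probability $(1-\gamma)\gamma^t$. Then $R(s_T,a_T)/(1-\gamma)$ has mean $v_i$. By the policy gradient formula, the derivative is the mean of
$$\frac{w(s_T,a_T)}{\pi_i(s_T,a_T)}\cdot\frac{R(s_{T+T'},a_{T+T'})}{(1-\gamma)^2}.$$
Both variables take finitely many values, and Lemma 7 applies. Choosing the member with the best average of $n$ estimates loses $O(n^{-1/2})$ in expectation against the best member. ∎

### A.2 Smooth Functions

Suppose that $f\ge0$ on $\mathbb R^d$ has an $L$-Lipschitz gradient. Evaluating it at $x-\nabla f(x)/L$ gives Glaeser's inequality
$$|\nabla f|^2\le2Lf.\tag{1}$$
Consequently $\sqrt f$ is $\sqrt{L/2}$-Lipschitz.

An *$L$-jet* on $X\subseteq\mathbb R^d$ is a pair $f:X\to[0,1]$, $G:X\to\mathbb R^d$ such that, for all $x,x'\in X$,
$$|G(x)|^2\le L,\qquad |G(x')-G(x)|\le L|x'-x|,$$
$$|f(x')-f(x)-G(x)\cdot(x'-x)|\le L|x'-x|^2 .$$
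We use the following published results. The first and third are stated after rescaling space by $\sqrt L$. Their constants depend only on $d$ and $k$.

- **Whitney extension** (Stein 1970, Chapter VI, Theorem 4). An $L$-jet on a closed set $X$ extends to a function on $\mathbb R^d$ whose gradient equals $G$ on $X$. The extension is bounded by $C$. Its gradient is bounded by $C\sqrt L$ and is $CL$-Lipschitz.
- **Regularized distance** (Stein 1970, Chapter VI, Theorem 2). Outside a closed set $X$, there is a smooth function comparable to $\operatorname{dist}(\cdot,X)$ whose derivatives of order $j$ are $O(\operatorname{dist}(\cdot,X)^{1-j})$. Its square $D_X$, extended by zero, therefore has a $C$-Lipschitz gradient.
- **Finiteness principle** (Fefferman, Israel, and Luli 2016, Theorem 3(B), combined with Whitney extension). There is a number $m$ with the following property. Let $K(x)\subseteq\Delta$ be closed and convex for every $x\in\mathbb R^d$. Suppose that every set of at most $m$ points carries $L$-jets $(f_i,G_i)_{i\le k}$ with $f(x)\in K(x)$ at those points. Then some $CL$-smooth $F$ satisfies $F(x)\in K(x)$ everywhere. One may take $m=2^{k(d+1)}$ (Jiang, Luli, and O'Neill 2020, Theorem 1.3).
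- **Semialgebraic functions** (Bochnak, Coste, and Roy 1998). First-order definable sets over the reals are semialgebraic, and first-order sentences with rational coefficients are decidable. A semialgebraic function on an open set is $C^2$ outside a closed semialgebraic set of lower dimension. A positive semialgebraic function of $\varepsilon$ is asymptotic to $c\varepsilon^{q}$, with $q\in\mathbb Q$, as $\varepsilon\downarrow0$.

## B Proof of Theorem 1: Selection and Smoothness

### B.1 From Selectors to Smooth Maps

Let $X=\{x:x^2\in p(\mathcal U)\}$, a compact subset of the unit sphere. Fix a selector with $\sup_u\mathbb E_u\tau\le n$, where $n\ge1$. Answer each of its requests by drawing a fresh round $\omega_t$ and showing it the requested episode. For $x\in X$, write $\Pr_x$ for the resulting law when rounds have law $x^2$, and put $\lambda_i(x)=\Pr_x[I=i]$.

The selector need not stop under laws outside the model, so we cannot simply differentiate $\lambda$. We construct its jets directly.

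**Lemma 9 (Jets of a selector).** *There are maps $G_i:X\to\mathbb R^\Omega$ such that $\sum_iG_i=0$, $|G_i|^2\le4n\lambda_i$, and each $(\lambda_i,G_i)$ is a $Cn$-jet.*

*Proof.* For $w\in\mathbb R^\Omega$, put
$$\sigma_x(w)=\sum_{t\le\tau}\Bigl(\frac{w_{\omega_t}}{x_{\omega_t}}-w\cdot x\Bigr),\qquad G_i(x)\cdot w=2\,\mathbb E_x[\mathbf 1_{I=i}\,\sigma_x(w)].$$
Each summand has mean zero and variance at most $|w|^2$. Wald's identities give $\mathbb E_x\sigma_x(w)=0$ and $\mathbb E_x\sigma_x(w)^2\le n|w|^2$. Hence $\sum_iG_i=0$, and Cauchy–Schwarz gives $|G_i|^2\le4n\lambda_i$.

*Removing rare outcomes.* Fix $x,x'\in X$ and put $\delta=|x'-x|$. Call $\omega$ *good* if $x_\omega\ne0$ and $x'_\omega/x_\omega\in[1/2,2]$. This condition is symmetric in $x,x'$. Every other outcome satisfies $\max\{|x_\omega|,|x'_\omega|\}\le2|x'_\omega-x_\omega|$.

Let $\mathcal G$ be the event that $\omega_1,\dots,\omega_\tau$ are all good, and let $\mathcal B$ be its complement. By Wald's identity and Cauchy–Schwarz,
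$$\Pr\nolimits_x[\mathcal B]\le4n\delta^2,\qquad\mathbb E_x[\mathbf 1_{\mathcal B}|\sigma_x(w)|]\le2n\delta|w|.\tag{2}$$
The same bounds hold at $x'$.

*The likelihood ratio.* On $\mathcal G$, the density of $\Pr_{x'}$ with respect to $\Pr_x$ is
$$Z=\prod_{t\le\tau}(1+\zeta_t)^2,\qquad\zeta_t=\frac{x'_{\omega_t}-x_{\omega_t}}{x_{\omega_t}}\in[-1/2,1].$$
Put $\sigma=\sigma_x(x'-x)$. Since $(x'-x)\cdot x=-\delta^2/2$, we have $\sigma=\sum_t\zeta_t+\tau\delta^2/2$. Moreover, $|\log(1+\zeta)-\zeta|\le\zeta^2$ on $[-1/2,1]$, and $\mathbb E_x\sum_t\zeta_t^2\le n\delta^2$. Therefore
$$\mathbb E_x[\mathbf 1_{\mathcal G}|\log Z-2\sigma|]\le3n\delta^2.\tag{3}$$
Next, $\mathbb E_x[\mathbf 1_{\mathcal G}(Z-1)]\le\Pr_x[\mathcal B]$ and $\mathbb E_x[\mathbf 1_{\mathcal G}\sigma]=-\mathbb E_x[\mathbf 1_{\mathcal B}\sigma]$. Together with (2) and (3), this gives
$$\mathbb E_x[\mathbf 1_{\mathcal G}(Z-1-\log Z)]\le11n\delta^2.\tag{4}$$

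*The Taylor remainder.* The integrand in (4) is nonnegative, so $\mathbb E_x[\mathbf 1_{\mathcal G}|Z-1-2\sigma|]\le14n\delta^2$. Restrict to $\{I=i\}$ and bound the contributions of $\mathcal B$ by (2). This yields
$$|\lambda_i(x')-\lambda_i(x)-G_i(x)\cdot(x'-x)|\le22n\delta^2.$$

*The gradients.* Let $|w|=1$, and abbreviate $Q=\sigma_x(w)$ and $Q'=\sigma_{x'}(w)$. By (2), it suffices to show that $\mathbb E_x[\mathbf 1_{\mathcal G}|ZQ'-Q|]\le Cn\delta$. On $\mathcal G$,
$$ZQ'-Q=\min\{Z,1\}(Q'-Q)-(1-Z)_+Q+(Z-1)_+Q'.$$
By Wald's identity, the first term contributes at most
$$n\Bigl(\delta+\sum_{\omega\text{ good}}x_\omega^2|w_\omega|\,\Bigl|\frac1{x'_\omega}-\frac1{x_\omega}\Bigr|\Bigr)\le3n\delta.$$
We have $(1-Z)_+^2\le2(Z-1-\log Z)$. Thus (4) and Cauchy–Schwarz bound the second contribution by $\sqrt{22}\,n\delta$. The third contribution equals $\mathbb E_{x'}[\mathbf 1_{\mathcal G}(1-1/Z)_+|Q'|]$, which is the second with $x$ and $x'$ exchanged. ∎

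**Lemma 10 (Extension inside the simplex).** *The map $\lambda:X\to\Delta$ has a $Cn$-smooth extension to $\mathbb R^\Omega$.*

*Proof.* Let $f_1,\dots,f_{k-1}$ be Whitney extensions of the first $k-1$ jets. Then $f_k=1-\sum_{i<k}f_i$ extends the last jet. If $z$ is at distance $t$ from its nearest point $x\in X$, then
$$f_i(z)\ge\lambda_i(x)-2t\sqrt{n\lambda_i(x)}-Cnt^2\ge-(C+1)nt^2.$$
Hence $g_i=f_i+C'nD_X$ is nonnegative for a large constant $C'$, and $g=\sum_ig_i\ge1$.

The map $F=(g_i/g)_i$ takes values in $\Delta$ and agrees with $\lambda$ on $X$. By (1), both $|\nabla g_i|^2$ and $|\nabla g|^2$ are at most $Cng$. Since $g_i\le g$, the quotient rule bounds the second derivatives of $F_i$ by $Cn/g\le Cn$ almost everywhere. Its gradient is locally Lipschitz, and therefore $Cn$-Lipschitz. ∎

If the selector has regret at most $\rho+\varepsilon$ at every realization, then $F(x)\in K_\varepsilon(x)$ for all $x$. This proves $W(\varepsilon)\le CN(\varepsilon)$.

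### B.2 From Smooth Maps to Selectors

**Lemma 11 (Sampling a smooth lottery).** *Let $F:\mathbb R^d\to\Delta$ be $L$-smooth, with $L\ge1$, and even in each variable. For $\delta\in(0,1/2)$, there is a procedure with the following property. Given independent draws from any law $p$ on $d$ outcomes, it outputs $I$ with*
$$\Pr[I=i]\le F_i(\sqrt p)+(k+2)\delta\quad\text{for all }i,$$
*using $O(L\log^2(1/\delta))$ draws in expectation. The implied constant depends only on $d$ and $k$.*

*Proof.* Put $f(p)=F(\sqrt p)$. Let $\hat p$ be the empirical law of $n$ draws. They may be independent with law $p$, or taken without replacement from an urn of composition $p$. We first show that
$$\mathbb Ef_i(\hat p)\le f_i(p)+\frac{Ld}{n},\qquad\Pr\Bigl[\bigl|\sqrt{f_i(\hat p)}-\sqrt{f_i(p)}\bigr|\ge s\Bigr]\le2d\,e^{-2ns^2/(Ld)}.\tag{5}$$

Put $w=\sqrt{\hat p}-\sqrt p$. If $p_\omega>0$, then $\mathbb Ew_\omega^2\le\operatorname{Var}(\hat p_\omega)/p_\omega\le1/n$. Otherwise $w_\omega=0$. Since $\mathbb E\hat p=p$, we have $\sqrt{p_\omega}\,\mathbb Ew_\omega=-\mathbb Ew_\omega^2/2$. Evenness gives $|\partial_\omega F_i(\sqrt p)|\le L\sqrt{p_\omega}$. So the expected linear Taylor term and the expected remainder are each at most $Ld/(2n)$. This is the first bound.

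Hoeffding's relative-entropy bound holds for both sampling schemes (Hoeffding 1963, Theorems 1 and 4). The binary relative entropy between $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$, so $\Pr[|w_\omega|\ge t]\le2e^{-nt^2}$. A union bound and (1) give the second bound.

*Lower approximations.* Set
$$J=\lceil\log_2(1/\delta)\rceil,\quad\eta=\delta/J,\quad n_0=\lceil200Ld\ln(2d/\eta)\rceil,\quad n_j=2^jn_0.$$
Let $\hat p_j$ be the empirical law of the first $n_j$ draws, and put $h_{j,i}=(f_i-2^{-j})_+$. We claim that
$$\mathbb E[h_{j,i}(\hat p_j)\mid\hat p_{j+1}]\le h_{j+1,i}(\hat p_{j+1})+\eta.\tag{6}$$
Given $\hat p_{j+1}$, the first $n_j$ draws are a sample without replacement. Write $a=2^{-j}$ and $\varphi=f_i(\hat p_{j+1})$. By (5), $|\sqrt{f_i(\hat p_j)}-\sqrt\varphi|<\sqrt a/20$ except with conditional probability $\eta$.

If $\varphi\le3a/4$, then $f_i(\hat p_j)<a$ outside this exceptional event, and (6) follows. If $\varphi>3a/4$, then $f_i(\hat p_j)\ge0.66a$ outside it. Using $(t-a)_+=t-\min\{t,a\}$, we bound the left side of (6) by
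$$\varphi+a/200-0.66a+\eta\le\varphi-a/2+\eta.$$
This proves the claim.

*The procedure.* Stage $j=1,\dots,J$ extends the sample to $n_j$ draws. Let $q_{j,i}(\hat p_j)$ be the conditional probability of having output $i$ by the end of stage $j$, with $q_0=0$. At stage $j+1$, compute
$$b=\mathbb E[q_j(\hat p_j)\mid\hat p_{j+1}],\qquad e=(h_{j+1}(\hat p_{j+1})-b)_+.$$
Neither vector depends on the unknown law. Given $\hat p_j$, the earlier decisions are independent of the new draws. Hence $b_i$ is the conditional probability, given $\hat p_{j+1}$, of having already output $i$.

If the procedure is still running, it outputs $i$ with probability $e_i/\max\{1-\|b\|_1,\|e\|_1\}$, where $0/0=0$. Otherwise it continues. Then, coordinatewise,
$$q_{j+1}\le\max\{b,h_{j+1}\},\qquad\text{and}\qquad\|q_{j+1}\|_1=\min\{1,\|b+e\|_1\}\ge\|h_{j+1}\|_1.$$
By (6) and induction, $q_{j,i}\le h_{j,i}+j\eta$. Since $\|h_j\|_1\ge1-k2^{-j}$, the procedure survives stage $j$ with probability at most $k2^{-j}$. If it survives stage $J$, it outputs $1$.

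The expected number of draws is at most $\sum_{j=1}^Jn_jk2^{1-j}=2kn_0J$. Finally, (5) gives
$$\Pr[I=i]\le f_i(p)+Ld/n_J+J\eta+k2^{-J}\le f_i(p)+(k+2)\delta.\qquad∎$$

*Proof of Theorem 1.* The first inequality was proved in B.1. For the second, take a $2W(\varepsilon)$-smooth admissible map and average it over all sign changes of the variables. It remains admissible, because $K_\varepsilon(x)$ is convex and depends only on $x^2$. Apply Lemma 11 to rounds, with $\delta=c\varepsilon$. Regrets are nonnegative and bounded, so for small $c$ the selector has regret at most $\rho+2\varepsilon$. ∎

The following form is convenient for upper bounds.

**Lemma 12.** *Let $z$ be estimable. Suppose that $\Phi$ is $L$-smooth, with $L\ge1$, and that $\Phi(z(u))\cdot r(u)\le\rho+\varepsilon$ for all $u$. Then $N(2\varepsilon)=O(L\log^2(1/\varepsilon))$.*

*Proof.* Let $z^1,\dots,z^d$ be the values of the estimator. Choose a smooth, compactly supported $\chi$ with $\chi(1)=1$. By (1) and the chain rule, the even map $F(x)=\Phi\bigl(\chi(|x|^2)\sum_jx_j^2z^j\bigr)$ is $CL$-smooth. Apply Lemma 11 to independent runs of the estimator. Each run has bounded expected cost. ∎

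## C Proof of Theorem 2: The Power Law

Let $m$ be the number from the finiteness principle, for $d=|\Omega|$. Let $W^\#(\varepsilon)$ be the infimum of the $L\ge1$ such that every set of at most $m$ points carries $L$-jets with values in $K_\varepsilon$.

An $L$-smooth map restricts to $2L$-jets, by (1). Together with the finiteness principle, this gives
$$W^\#/2\le W\le CW^\#.$$
By Theorem 1 and Lemma 8, $1\le W^\#(\varepsilon)\le C\varepsilon^{-2}$.

The definition of $W^\#$ quantifies over a fixed number of real variables, and $p$, $r$, and $\mathcal U$ are semialgebraic. Hence $W^\#$ is semialgebraic. It is therefore asymptotic to $c\varepsilon^{-\alpha}$ for a rational $\alpha\in[0,2]$. Theorem 1 now gives both bounds on $N$, and Lemma 7 gives independence of $H$.

For rational inputs, enumerate the fractions $a/b\in[0,2]$. For each, decide the first-order sentence stating that $\varepsilon^aW^\#(\varepsilon)^b$ stays between two positive constants for all small $\varepsilon$. It holds exactly when $a/b=\alpha$. ∎

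## D Proofs of Theorems 3 and 4: Fast Selection

### D.1 Almost Every Portfolio

Regard $\operatorname{Rreg}$ as a semialgebraic function on the open set of fully mixed portfolios. Remove a closed lower-dimensional set outside which it is $C^2$. Let $g_i$ be its gradient with respect to $\pi_i$, and also remove the boundary of each set $\{g_i=0\}$. The removed portfolios, together with those that are not fully mixed, form a semialgebraic set of lower dimension.

Fix a remaining portfolio $\Pi$ and put $J=\{i:g_i(\Pi)\ne0\}$. On a convex product neighborhood of $\Pi$, robust regret does not depend on the members outside $J$.

A fully mixed policy uses every choice that any policy can reach. We need two consequences. First, if it is optimal at $u$, then every reachable action is optimal, and so is every policy. Thus no episodes are needed when $\rho=0$, and we assume $\rho>0$. Second, if it is not optimal at $u$, then its policy gradient is nonzero. Otherwise its action values would be constant at each reachable state, and Bellman's optimality equations would hold there.

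For $i\in J$, choose a direction $w_i$ with $g_i\cdot w_i=-1$. Let $b_i(u)$ be the derivative of $v_i(u)$ along $w_i$. By Lemma 8,
$$z=\bigl((v_i)_{i\le k},(b_i)_{i\in J}\bigr)$$
is estimable. By Lemma 12, it suffices to find one smooth lottery map $\Phi$, with bounded second derivatives, such that $\Phi(z(u))\cdot r(u)\le\rho$ for all $u$.

**Perturbing the members.** Fix a tight $u^*$. Every member has regret at least $\rho>0$ there, and so has a nonzero policy gradient. Move each member outside $J$ slightly, so that its regret at $u^*$ exceeds $\rho$. This leaves robust regret unchanged. Then replace $\pi_i$ by $\pi_i+s_iw_i$ for each $i\in J$.

For $u$ near $u^*$ and small $s$, the members outside $J$ have regret above the new robust regret. The best member must therefore belong to $J$, which in particular is nonempty. Taylor's theorem gives
$$\min_{i\in J}\bigl(r_i(u)-s_ib_i(u)\bigr)\le\rho-\sum_{i\in J}s_i+\kappa|s|^2.\tag{7}$$
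Second derivatives of values are bounded uniformly on $\mathcal U$, so $\kappa$ can be chosen independently of $u^*$.

**Multipliers.** Let $J^*=\{i\in J:r_i(u^*)=\rho\}$. Setting $u=u^*$ and letting $s\to0$ along rays in (7) gives
$$\max_{i\in J^*}s_ib_i(u^*)\ge\sum_{i\in J}s_i\qquad\text{for all }s\in\mathbb R^J.$$
By separation, the all-ones vector is a convex combination of the vectors $b_i(u^*)e_i$ with $i\in J^*$. Consequently
$$J^*=J,\qquad b_i(u^*)\ge1,\qquad\sum_{i\in J}1/b_i(u^*)=1.\tag{8}$$

**Tilting.** Near $z(u^*)$, define for $i\in J$
$$\mu_i=\frac{1/b_i}{\sum_{j\in J}1/b_j},\qquad\bar v=\sum_{j\in J}\mu_jv_j,\qquad\Psi_i(z)=\mu_i\bigl(1+2\kappa(v_i-\bar v)\bigr).$$
Put $\Psi_i=0$ for $i\notin J$. The coordinates sum to one, and those in $J$ are positive at $z(u^*)$. So $\Psi$ is a smooth lottery map near that point.

For $u$ near $u^*$, put $\bar r=\sum_J\mu_ir_i$ and apply (7) with $s_i=(r_i-\bar r)/b_i$. These numbers are small by (8). They sum to zero, and they make every term in the minimum equal to $\bar r$. By (8), $b_i^{-2}\le2\mu_i$ near $u^*$. Hence
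$$\bar r\le\rho+2\kappa\sum_{i\in J}\mu_i(r_i-\bar r)^2.$$
Since $v_i-\bar v=\bar r-r_i$, it follows that
$$\Psi(z(u))\cdot r(u)=\bar r-2\kappa\sum_{i\in J}\mu_i(r_i-\bar r)^2\le\rho.\tag{9}$$

**Gluing.** Fix $z^0\in z(\mathcal U)$. All realizations in the fiber over $z^0$ have the same best members.

If the fiber contains no tight realization, a best member has regret below $\rho$ on a neighborhood of the fiber. We use that member as a constant lottery.

Otherwise we use $\Psi$. Inequality (9) holds near each tight point of the fiber. By (8), $\Psi(z^0)$ is supported on best members. Its regret is therefore strictly below $\rho$ at every other point of the fiber, and (9) holds near those points too.

In both cases, compactness of $\mathcal U$ gives a neighborhood $O$ of $z^0$ such that the chosen lottery has regret at most $\rho$ whenever $z(u)\in O$. Cover $z(\mathcal U)$ by finitely many such neighborhoods, and use a constant lottery on its complement. A smooth partition of unity combines these maps into $\Phi$, because the constraint is linear in the lottery. This proves Theorem 3. ∎

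### D.2 Smooth Optimal Value

Every realization has a neighborhood on which either one member has regret below $\rho$, or one deterministic policy is optimal. By compactness, there is $\ell>0$ such that every closed ball of radius $\ell$ in $\mathcal U$ has one of these two properties.

Average $n$ estimates of $u$ and project the result onto $\mathcal U$. This gives $\hat u$ with $\mathbb E|\hat u-u|^2\le C/n$. Let $B$ be the ball of radius $\ell$ around $\hat u$ in $\mathcal U$. We claim that some lottery $\lambda$ satisfies
$$\lambda\cdot r(u')\le\rho+\kappa|u'-\hat u|^2\qquad\text{for all }u'\in B,\tag{10}$$
with $\kappa$ independent of $\hat u$.

In the first case, take the member with regret below $\rho$. In the second case, the $r_i$ have uniformly bounded Hessians on $B$. For large $\kappa$, all the functions $r_i(u')-\kappa|u'-\hat u|^2$ are then concave on the convex set $B$. Their pointwise minimum is at most $\rho$, so the minimax theorem supplies $\lambda$.

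Regrets are bounded, so increasing $\kappa$ makes (10) hold on all of $\mathcal U$. Drawing the output from $\lambda$ gives expected regret $\rho+O(1/n)$. This proves the upper bound of Theorem 4. Tightness is shown in E.2. ∎

## E Proofs of Theorems 5 and 6: Lower Bounds

Our lower bounds use one consequence of (1). Suppose that every lottery with regret at most $\rho+\varepsilon$ at $u$ has $\lambda_1-\lambda_2\ge t>0$, while every such lottery at $u'$ has $\lambda_1-\lambda_2\le-t$. Then
$$W(\varepsilon)\ge c\,t^2\big/\bigl|\sqrt{p(u)}-\sqrt{p(u')}\bigr|^2.\tag{11}$$
In each application, the transition probabilities that differ between $u$ and $u'$ and are used by members lie near $1/2$. Each $p_\omega$ is a product of boundedly many probabilities. So the distance in (11) is at most a constant times the largest of these differences.

### E.1 All Rational Exponents

A single member has $\alpha=0$. Every rational in $(0,2]$ equals $2-4a/b$ for integers $a\ge0$ and $b\ge2$ with $b>2a$. Fix such integers and put $n=a+b$.

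**The model.** Take independent parameters $\theta,\xi\in[-1,1]$ and $y\in[0,1]^n$. Each parameter has one *coin state*, which moves to its own heads or tails state. The heads probabilities are $(1+\theta)/2$, $(1+\xi)/2$, and $y_j$. We construct deterministic members $\pi_+$, $\pi_-$, and $\pi_{jl}$ for $j\ne l$, together with a reference policy $\pi_0$. Their values are
$$v_\pm=\theta\pm\theta,\qquad v_{jl}=\theta+y_j-y_l,\qquad v_0=\theta+g,$$
where
$$g=\theta\xi\,y_1\cdots y_a-y_{a+1}\cdots y_n.$$

As in the shared-selector evaluator of Engelen et al. (2026), each policy has its own action at the initial state and at the heads and tails states. Its initial action splits uniformly into branches that read disjoint sets of coins. Terminal payoffs compensate for the split and for discounting. Each branch of a member reads at most one coin, and no member reads $\xi$.

The reference has two branches. One reads $y_{a+1},\dots,y_n$ and pays only if all show heads. The other reads $y_1,\dots,y_a$. If all show heads, it reads $\xi$ and proceeds to coin $\theta$ on heads. At the first tails among the $y_j$, it instead proceeds to coin $\theta$ with probability $1/2$. Its remaining paths pay zero.

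After padding, this branch reaches coin $\theta$ at a fixed time with probability $(1+\xi y_1\cdots y_a)/2$. Opposite payoffs after heads and tails give the contribution $\theta(1+\xi y_1\cdots y_a)$. Coins are always read in the order $y_1,\dots,y_n,\xi,\theta$, so the model is acyclic. It is rectangular because each parameter occurs at one choice. Undescribed actions lead to a sink.

Use discount $361/400$ and apply the exact lift of Engelen et al. (2026, Appendix D). It makes the optimal value equal to $\Lambda+v_0$ for a constant $\Lambda$. It preserves member values, determinism, acyclicity, and rectangularity, and it only subdivides the transitions that members use. Thus
$$r_\pm=\Lambda+g\mp\theta,\qquad r_{jl}=\Lambda+g-(y_j-y_l).$$
Since $g\le|\theta|$, we have $\rho\le\Lambda$. Equality holds at $\theta=0$, $y=0$. Put $\eta=\varepsilon^{1/b}$.

**Lower bound.** Take $y_j=\eta$ for all $j$, and $(\theta,\xi)=\pm(4\eta^{b-a},1)$. Then $g=3\varepsilon$. Regret at most $\rho+\varepsilon$ forces $\pm(\lambda_+-\lambda_-)\ge\eta^a/2$. By (11),
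$$W(\varepsilon)\ge c\,\eta^{2a}/\eta^{2b-2a}=c\,\varepsilon^{-(2-4a/b)}.$$

**Upper bound.** The vector $(\theta,y)$ is estimable. Put $s=16^{-a}\eta^{b-2a}$, so that $s\le\eta$. Use the following lotteries.

1. Where $\pm\theta>s$, choose $\pi_\pm$. Its regret is at most $\Lambda$.
2. Where $|\theta|<2s$ and $y_j-y_l>2s$, choose $\pi_{jl}$. Its regret is at most $\Lambda$, because $g<2s$.
3. Where $|\theta|<2s$ and $\max_jy_j-\min_jy_j<3s$, choose $\pi_\pm$ with probability $\frac12\pm\frac{\theta}{4s}$.

In the third region, put $y_{\min}=\min_jy_j$ and $t=\max\{y_{\min},\eta\}$. Then every $y_j\le4t$. The regret exceeds $\Lambda$ by at most
$$|\theta|(4t)^a-\frac{\theta^2}{2s}-y_{\min}^b\le s(4t)^{2a}-y_{\min}^b\le t^b-y_{\min}^b\le\varepsilon.$$

Every ball of radius $s/8$ in $\mathbb R^{1+n}$ lies within one region. Mollification at this scale therefore gives a subordinate partition of unity with first derivatives $O(s^{-1})$ and second derivatives $O(s^{-2})$. The combined lottery map is $O(s^{-2})$-smooth. By Lemma 12,
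$$N(2\varepsilon)=O\bigl(\varepsilon^{-(2-4a/b)}\log^2(1/\varepsilon)\bigr).$$
Hence $\alpha=2-4a/b$, which proves Theorem 5. ∎

### E.2 General Polytopic Uncertainty

The polynomial evaluator of Engelen et al. (2026, Appendix B) is a polynomial-size acyclic component whose value is a prescribed polynomial in tied coin probabilities. In both constructions below, the only real decision is the initial choice among such components. A parameter $\theta\in[-1,1]$ again enters through the probability $(1+\theta)/2$.

*Proof of Theorem 6.* It is $\exists\mathbb R$-complete to decide whether a polynomial $f$ of degree six is positive somewhere on $[0,1]^n$ (Schaefer and Štefankovič 2024; see Engelen et al. 2026, Appendix B). Offer components with values
$$\theta,\quad-\theta,\quad1+\theta,\quad1-\theta,\quad1+f(y).$$
Let the two members choose the first two. Then $\theta$ is estimable, and $r_\pm=1+\max\{|\theta|,f(y)\}\mp\theta$.

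If $f\le0$ everywhere, then $\rho=1$. At $\theta=\pm2\varepsilon$, regret at most $\rho+\varepsilon$ forces $\pm(\lambda_+-\lambda_-)\ge1/2$. By (11), $\alpha=2$.

If $f^*=\max f>0$, then $\rho=1+f^*$. Choose a smooth, odd, nondecreasing $\psi$ that equals $1$ on $[f^*,\infty)$. The lottery $\lambda_\pm=(1\pm\psi(\theta))/2$ has regret at most
$$\rho+(|\theta|-f^*)_+-\theta\psi(\theta)\le\rho.$$
By Lemma 12, $\alpha=0$. ∎

*Tightness in Theorem 4.* For $\theta\in[-1,1]^2$, let four members have values $\pm(\theta_1^2-\theta_2^2)$ and $\pm2\theta_1\theta_2$. Add a fifth component with value $3+|\theta|^2/2$, which is optimal everywhere. The first member reads each parameter's coin on a branch entered with fixed probability, so the realization is estimable.

The best member has value at least $|\theta|^2/\sqrt2$, and all members have value zero at the origin. Hence $\rho=3$. At $\theta=(2\sqrt\varepsilon,0)$, regret at most $\rho+\varepsilon$ forces $\lambda_1-\lambda_2\ge1/4$. At $\theta=(0,2\sqrt\varepsilon)$, it forces $\lambda_1-\lambda_2\le-1/4$. By (11), $W(\varepsilon)\ge c/\varepsilon$, and so $\alpha=1$. ∎
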